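\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Rsep}{\mathcal R_{\mathrm{sep}}}

\title[QND: estimation with and without collapse]{Quantum Non Demolition Measurements:\\ parameter estimation with and without collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Repeated Quantum Non Demolition measurements collapse the system on a random pointer state, and the known efficiency bound for their parameters is the average of the Cram\'er--Rao bounds of the pointer states. We ask whether an observer who avoids the collapse can do better. For a real parameter and any initial state, we compute the local asymptotic minimax risk over all measurements of the system and the probes. It is given by the Fisher information of matrix valued mixtures of Gaussian densities, and we characterise when it is below the average bound. For photon counting, we prove that every separable measurement estimating the parameter at rate $\sqrt n$ collapses the system, and that the average bound is the exact separable risk. This gives one parameter families of pure states on which joint measurements beat all separable ones by an arbitrarily large factor, although local measurements with feedback attain the quantum Fisher information.
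\end{abstract}

\maketitle

\section{Introduction}
In a Quantum Non Demolition (QND) experiment, a system meets a long sequence of probes through an interaction that preserves a basis of pointer states. The standard example is the counting of photons in a cavity by atoms that cross it one at a time \cite{guerlin}. When the probes are read, the system collapses on a pointer state $\alpha$, drawn with the Born probability $q(\alpha)$, and the readings are i.i.d.\ given $\alpha$ \cite{bb,bbb}.

The same readings can be used to estimate a parameter $\theta$ of the interaction. Benoist, Gamboa and Pellegrini \cite{bgp} proved that this statistical model is locally asymptotically mixed normal, and that maximum likelihood reaches the optimal asymptotic variance $\sum_\alpha q(\alpha)/I_\theta(\alpha)$. Here $I_\theta(\alpha)$ is the Fisher information of one reading given $\alpha$. The best choice of reading raises $I_\theta(\alpha)$ to the quantum Fisher information $F_\alpha$ of one probe, and leads to the constant
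\begin{equation}\label{eq:collapse}
\sum_\alpha \frac{q(\alpha)}{F_\alpha}.
\end{equation}
The inverse informations are averaged because the collapse comes first and the estimation second. But the collapse is caused by the way the probes are read. An observer who wants $\theta$ and has no use for $\alpha$ might try to preserve the superposition. Can \eqref{eq:collapse} be beaten in this way?

We show that it can, and we find the optimal constant for every initial state (Theorem \ref{thm:joint}). For photon counting with a pure initial state, the constant is
\begin{equation}\label{eq:mixture}
\int_{\mathbb R}\frac{p'(x)^2}{p(x)}\,dx,\qquad\text{where $p$ is the density of }\sum_\alpha q(\alpha)\,\mathcal N(0,F_\alpha).
\end{equation}
Since $1/F_\alpha$ is the Fisher information for location of $\mathcal N(0,F_\alpha)$, the mixture of informations \eqref{eq:collapse} is replaced by the information of the mixture. We also show that, in this experiment, none of the gain is available to an observer who reads the probes separately, even with arbitrary feedback and a final measurement of the system (Theorem \ref{thm:sep}). The reason is geometric. The chord joining two of the possible probe states has an envelope inside the Bloch ball, and this makes it impossible to learn $\theta$ without learning $\alpha$. The ratio of \eqref{eq:collapse} to \eqref{eq:mixture} is about $2$ for the photon distribution used in \cite{bgp}, and it is unbounded in general.

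For ergodic dynamics, quantum local asymptotic normality of the system and probes was proved by Gu\c t\u a and Kiukas \cite{gk}, and an adaptive reading that attains the quantum Fisher information was given in \cite{gg}. Girotti, Kiukas and Gu\c t\u a \cite{gkg} recently treated all irreducible dynamics. They set aside those with several stationary states, for which the quantum Fisher information can grow like $n^2$ \cite{mglg}. QND dynamics are the basic examples of this kind. We shall see that their quadratic term brings no gain, and that in general even the linear term is not attained. Other failures of the quantum Cram\'er--Rao bound are discussed in \cite{jd,ho}.

Gaps between joint and separate measurements are known for mixed states \cite{gm,bagan,micadei}. For one parameter families of pure states, however, Zhou, Zou and Jiang \cite[Theorem 2]{zzj} proved that local measurements with feedback always attain the quantum Fisher information. Our results show that this statement has no analogue for the asymptotic risk, even up to a constant factor.

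Several of our tools have known origins. For a pure shift model, Holevo \cite{holevo,holevo2} expressed the variance of the best covariant measurement through the Fisher information of the spectral density of the generator, and this explains the form of \eqref{eq:mixture}. Our lower bound uses finite shifts of the parameter, like the quantum Weiss--Weinstein bounds of \cite{lt}. The decomposition in Lemma \ref{lem:J} is that of Uhlmann \cite{uhlmann}, and a related duality between complementary systems appears in \cite{faist}.
\smallskip

Section \ref{sec:model} sets up the model and the risk. Section \ref{sec:J} introduces the information that replaces \eqref{eq:collapse}. Joint measurements are studied in Section \ref{sec:joint} and separable ones in Section \ref{sec:sep}. Section \ref{sec:appli} applies the results to photon counting, and gives an example with larger probes in which separate readings do beat \eqref{eq:collapse}.

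\section{Superpositions of product states}\label{sec:model}
Inner products are antilinear in the first variable. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\langle X,Y\rangle=\tr X^*Y$ for matrices. A dot denotes a derivative in $\theta$. The Fourier transform is normalised as $\hat f(x)=\int e^{isx/2}f(s)\,ds$.

Let $(e_\alpha)_{\alpha\in\mathcal P}$ be an orthonormal basis of $\mathbb C^d$, with projectors $\pi_\alpha$, and let $\Theta\subset\mathbb R$ be an open interval. Each probe starts in a unit vector $\psi\in\mathbb C^l$ and interacts with the system through the unitary $\sum_\alpha\pi_\alpha\otimes U_\alpha(\theta)$. Put $\psi_\alpha(\theta)=U_\alpha(\theta)\psi$. The system starts in a known density matrix $\rho$ with $q(\alpha):=\rho_{\alpha\alpha}>0$. After $n$ interactions, the state on $\mathcal H_n=\mathbb C^d\otimes(\mathbb C^l)^{\otimes n}$ is
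$$V_n(\theta)\rho V_n(\theta)^*,\qquad\text{where}\quad V_n(\theta)e_\alpha=e_\alpha\otimes\psi_\alpha(\theta)^{\otimes n}.$$
Reading every probe in a fixed basis gives the mixture of multinomials of \cite{bgp}. Two real functions are attached to each pointer state,
$$b_\alpha(\theta)=i\langle\psi_\alpha,\dot\psi_\alpha\rangle,\qquad F_\alpha(\theta)=4\big(\|\dot\psi_\alpha\|^2-b_\alpha^2\big).$$
If $U_\alpha(\theta)=e^{-i\theta H_\alpha}$, then $b_\alpha$ and $F_\alpha/4$ are the mean and the variance of $H_\alpha$ in the state $\psi$. We fix $\theta^*\in\Theta$ and write $F_\alpha$ for $F_\alpha(\theta^*)$. The following assumption is in force throughout.
\medskip

\textbf{Assumption R:} For every $\alpha\in\mathcal P$, the map $\psi_\alpha$ is real analytic and $F_\alpha>0$.
\medskip

We write $\alpha\sim\beta$ if the functions $b_\alpha$ and $b_\beta$ coincide on $\Theta$. For a class $C$ of this relation, we set $\Pi_C=\sum_{\alpha\in C}\pi_\alpha$ and $\rho_C=\Pi_C\rho\,\Pi_C$.

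An \emph{estimator} $\hat\theta_n$ is a finite family $(E_\omega,t_\omega)$, where the $E_\omega$ are positive operators on $\mathcal H_n$ summing to the identity and the $t_\omega$ are real numbers. It returns $t_\omega$ with probability $\tr(E_\omega V_n(\theta)\rho V_n(\theta)^*)$. Finiteness is no restriction, since an estimate can be clipped and rounded. The estimator is \emph{separable} if
\begin{equation}\label{eq:product}
E_\omega=a_\omega\otimes m_{\omega,1}\otimes\cdots\otimes m_{\omega,n}
\end{equation}
for all $\omega$, with positive factors. As the $t_\omega$ need not be distinct, sums of such products are covered too. So is every procedure that reads the probes one by one with feedback and measures the system at the end.

\begin{definition}
The local asymptotic minimax risk at $\theta^*$ is
$$\mathcal R=\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{|\theta-\theta^*|\le\delta}n\,\mathbb E_\theta(\hat\theta_n-\theta)^2.$$
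The separable risk $\Rsep$ is obtained by restricting the infimum to separable estimators.
\end{definition}

\noindent\textbf{Remark:} The estimator may depend on $\theta^*$, but it has to work on a window that does not shrink with $n$. Our proofs give the same values with $\limsup$ in place of $\liminf$.
\medskip

It is convenient to remove the phases. Let $\varphi_\alpha(\theta)=\int_{\theta^*}^\theta b_\alpha$ and $\chi_\alpha=e^{i\varphi_\alpha}\psi_\alpha$, so that
\begin{equation}\label{eq:horizontal}
\langle\chi_\alpha,\dot\chi_\alpha\rangle=0,\qquad 4\|\dot\chi_\alpha(\theta)\|^2=F_\alpha(\theta).
\end{equation}
Define $\tilde V_n(\theta)e_\alpha=e_\alpha\otimes\chi_\alpha(\theta)^{\otimes n}$. On the range of each $\Pi_C$, the isometries $V_n(\theta)$ and $\tilde V_n(\theta)$ differ by a scalar phase. Let $g_{\alpha,\theta}$ be the density of $\mathcal N(0,F_\alpha(\theta))$, and set
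$$D_\theta(x)=\diag\big(g_{\alpha,\theta}(x)^{1/2}\big),\qquad K_\theta(s)=\diag\big(e^{-F_\alpha(\theta)s^2/8}\big)=\int e^{-isx/2}D_\theta(x)^2\,dx.$$
The index $\theta$ is dropped when $\theta=\theta^*$. Note that $\hat K=4\pi D^2$.

\begin{lemma}\label{lem:overlap}
There are $c>0$ and a compact interval $I\subset\Theta$, with $\theta^*$ in its interior, such that
$$\|\tilde V_n(u)^*\tilde V_n(v)\|\le e^{-cn(u-v)^2}\quad\text{for all }u,v\in I.$$
Moreover, for all $s,s'\in\mathbb R$, uniformly in $\theta\in I$,
$$\lim_{n\to\infty}\tilde V_n(\theta+s/\sqrt n)^*\,\tilde V_n(\theta+s'/\sqrt n)=K_\theta(s-s').$$
\end{lemma}
\begin{proof}
The matrix $\tilde V_n(u)^*\tilde V_n(v)$ is diagonal with entries $\langle\chi_\alpha(u),\chi_\alpha(v)\rangle^n$. Differentiating \eqref{eq:horizontal} gives $\langle\chi_\alpha,\ddot\chi_\alpha\rangle=-\|\dot\chi_\alpha\|^2$. Hence, locally uniformly,
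$$\langle\chi_\alpha(u),\chi_\alpha(v)\rangle=1-\tfrac18F_\alpha(u)(u-v)^2+O(|u-v|^3).$$
Both claims follow if $I$ is short enough.
\end{proof}

Lower bounds will come from Bayes risks with a truncated loss. We call a real function $w\in C_c^\infty(\mathbb R)$ \emph{admissible} if $\int w^2=1$, its support lies in $I$, and this support contains no zero of $b_\alpha-b_\beta$ for $\alpha\not\sim\beta$. These zeros are isolated, so every neighbourhood of $\theta^*$ supports an admissible function. Given $w$, a level $M>0$ and an estimator, we define the $d\times d$ matrix
$$B_n=\int w(\theta)^2\,V_n(\theta)^*G(\theta)V_n(\theta)\,d\theta,\qquad G(\theta)=\sum_\omega\min\big(n(t_\omega-\theta)^2,M^2\big)E_\omega.$$
If $w$ is supported in $[\theta^*-\delta,\theta^*+\delta]$, then
\begin{equation}\label{eq:bayes}
\sup_{|\theta-\theta^*|\le\delta}n\,\mathbb E_\theta(\hat\theta_n-\theta)^2\ge\tr(\rho B_n).
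\end{equation}
Coherences between different classes do not contribute to the right hand side.

\begin{lemma}\label{lem:dephasing}
Fix an admissible $w$ and $M>0$. If $\alpha\not\sim\beta$, then $(B_n)_{\alpha\beta}=O(n^{-1/2})$, uniformly over all estimators.
\end{lemma}
\begin{proof}
We have
$$(B_n)_{\alpha\beta}=\int w^2e^{in(\varphi_\alpha-\varphi_\beta)}z\,d\theta,\qquad z=\langle\tilde V_ne_\alpha,G\,\tilde V_ne_\beta\rangle.$$
The map $G$ is bounded by $M^2$ and is $2M\sqrt n$-Lipschitz in operator norm. By \eqref{eq:horizontal}, the derivative of $\chi_\alpha^{\otimes n}$ has norm $\frac12\sqrt{nF_\alpha(\theta)}$. So $z$ is bounded and $O(\sqrt n)$-Lipschitz. The phase has derivative $n(b_\alpha-b_\beta)$, which is of order $n$ on the support of $w$. One integration by parts concludes.
\end{proof}

\section{Fisher information of a coherent mixture}\label{sec:J}
Let $\mu\ne0$ be a positive $d\times d$ matrix of rank $r$. Write $\mu=WW^*$ with $W$ of size $d\times r$, and put
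$$\Phi(x)=D(x)W,\qquad R(x)=\Phi(x)^*\Phi(x)=\sum_\alpha g_\alpha(x)\,W^*\pi_\alpha W.$$
Thus $R$ is a mixture of Gaussian densities with matrix weights. Since $R(x)$ is positive definite, the equation $RL+LR=2R'$ has a unique solution $L(x)$, which is Hermitian and smooth in $x$.

\begin{definition}
We set
$$\mathcal J(\mu)=\int\tr\big(R(x)L(x)^2\big)\,dx=\int\|\Phi L\|_2^2\,dx.$$
\end{definition}

This does not depend on $W$, which is unique up to a unitary on the right. If $\mu$ has rank one, then $R$ is the scalar function $p=\sum_\alpha\mu_{\alpha\alpha}g_\alpha$ and $\mathcal J(\mu)=\int p'^2/p$.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item There is a smooth family of anti-Hermitian $d\times d$ matrices $A(x)$ such that
$$2\Phi'=\Phi L+A\Phi,\qquad\re\langle\Phi L,A\Phi\rangle=0.$$
\item We have
$$\frac{(\tr\mu)^2}{\sum_\alpha\mu_{\alpha\alpha}F_\alpha}\le\mathcal J(\mu)\le\sum_\alpha\frac{\mu_{\alpha\alpha}}{F_\alpha}.$$
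Equality holds on the right if and only if $\mu_{\alpha\beta}=0$ whenever $F_\alpha\ne F_\beta$. It holds on the left if and only if $F_\alpha$ is constant on $\{\alpha:\mu_{\alpha\alpha}>0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=2\Phi'-\Phi L$. Then $\Phi^*Y+Y^*\Phi=2R'-RL-LR=0$. With the left inverse $\Phi^+=R^{-1}\Phi^*$, the matrix
$$A=Y\Phi^+-(Y\Phi^+)^*-(\Phi^+)^*(\Phi^*Y)\Phi^+$$
is anti-Hermitian and satisfies $A\Phi=Y$. The number $\tr(L\,\Phi^*A\Phi)$ is purely imaginary, which proves (1).

It follows that
\begin{equation}\label{eq:pythagoras}
\sum_\alpha\frac{\mu_{\alpha\alpha}}{F_\alpha}=\int\|2\Phi'\|_2^2\,dx=\mathcal J(\mu)+\int\|A\Phi\|_2^2\,dx.
\end{equation}
If $A\Phi=0$, then $2\Phi'\Phi^*=\Phi L\Phi^*$ is Hermitian. Conversely, if $\Phi'\Phi^*$ is Hermitian, then $\|A\Phi\|_2^2=-2\re\tr(A\Phi'\Phi^*)=0$. Since
$$(2\Phi'\Phi^*)_{\alpha\beta}=-\frac{x}{F_\alpha}\sqrt{g_\alpha g_\beta}\,\mu_{\alpha\beta},$$
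we obtain the upper bound and its equality case.

Finally, $\tr\mu=-\int x\tr R'\,dx=-\int\langle x\Phi,\Phi L\rangle\,dx$, while $\int\|x\Phi\|_2^2\,dx=\sum_\alpha\mu_{\alpha\alpha}F_\alpha$. The Cauchy--Schwarz inequality gives the lower bound. Equality forces $\Phi L$ to be a constant multiple of $x\Phi$. Then $\tr R=\sum_\alpha\mu_{\alpha\alpha}g_\alpha$ is a multiple of a single Gaussian density, so all its components have the same variance. Conversely, if they do, the two bounds coincide.
\end{proof}

\section{Joint measurements}\label{sec:joint}
In the lemmas of this section, $\mu=WW^*$ is as above, with $\tr\mu\le1$ and $\mu=\Pi_C\mu\,\Pi_C$ for some class $C$. A \emph{cutoff} is a function $\eta\in C_c^\infty(\mathbb R)$ with values in $[0,1]$.

\subsection{Lower bound}
\begin{lemma}\label{lem:lower}
For every $\epsilon>0$ there are $\delta,M_0>0$ such that, for every admissible $w$ supported in $[\theta^*-\delta,\theta^*+\delta]$ and every $M\ge M_0$,
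$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \tr(\mu B_n)\ge\mathcal J(\mu)-\epsilon.$$
\end{lemma}
\begin{proof}
Take a cutoff $\eta$ and put $\Lambda=\eta L$. Let $\lambda$ be the matrix valued Schwartz function with $\hat\lambda=-i\Lambda$. As $\Lambda$ is Hermitian, $\lambda(-s)=-\lambda(s)^*$.

Given an estimator, let $\iota:\mathcal H_n\to\bigoplus_\omega\mathcal H_n$ be the isometry with components $E_\omega^{1/2}$. Let $S$ be the multiplication by $\sqrt n\,t_\omega$ on the summand $\omega$. For $h,y\in\mathbb R$ define
$$\Xi(h)=n^{-1/4}\,w(h/\sqrt n)\,\iota\,\tilde V_n(h/\sqrt n)W,\qquad f(y)=\max(-M,\min(y,M)),$$
with $\Xi(h)=0$ where $w(h/\sqrt n)=0$. Then $\int\|\Xi\|_2^2\,dh\le1$ and, because $\mu$ lives on one class,
$$\mathcal B:=\tr(\mu B_n)=\int\|f(S-h)\Xi(h)\|_2^2\,dh.$$
We compare $f(S-h)\Xi(h)$ with $Z(h)=\int\Xi(h+s)\lambda(s)\,ds$. Expanding the squared norm of their difference gives $\mathcal B\ge2\re\xi-\int\|Z\|_2^2\,dh$, where
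$$\xi=\iint\tr\big[\lambda(s)^*\,\Xi(h+s)^*f(S-h)\,\Xi(h)\big]\,ds\,dh.$$
In $\bar\xi$ we substitute $(h+s,-s)$ for $(h,s)$ and use the symmetry of $\lambda$. This yields
$$2\re\xi=\iint\tr\big[\lambda(s)^*\,\Xi(h+s)^*\big(f(S-h)-f(S-h-s)\big)\Xi(h)\big]\,ds\,dh.$$
For real $y$ and $s$,
$$|f(y)-f(y-s)-s|\le|s|\,\mathbf 1_{|y|+|s|>M}\le\frac{|s|}{M}\big(|f(y)|+|s|\big).$$
By the Cauchy--Schwarz inequality, replacing $f(S-h)-f(S-h-s)$ by $s$ therefore changes the integral by at most $c_\lambda(1+\sqrt{\mathcal B})/M$, where $c_\lambda=\int(|s|+s^2)\|\lambda(s)\|\,ds$. With $\Gamma_n(s,s')=\int\Xi(h+s)^*\Xi(h+s')\,dh$, we arrive at
\begin{equation}\label{eq:ww}
\mathcal B+\frac{c_\lambda(1+\sqrt{\mathcal B})}{M}\ge\int s\tr[\lambda(s)^*\Gamma_n(s,0)]\,ds-\iint\tr[\lambda(s)^*\Gamma_n(s,s')\lambda(s')]\,ds\,ds'.
\end{equation}

The right hand side does not depend on the estimator. We have $\|\Gamma_n\|\le1$ and, by Lemma \ref{lem:overlap},
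$$\lim_{n\to\infty}\Gamma_n(s,s')=\int e^{-i(s-s')x/2}R_w(x)\,dx,\qquad R_w(x)=\int w(\theta)^2\,W^*D_\theta(x)^2W\,d\theta.$$
Also $s\int e^{-isx/2}R_w\,dx=-2i\int e^{-isx/2}R_w'\,dx$. By dominated convergence, the right hand side of \eqref{eq:ww} tends to
$$\mathcal Q(R_w):=\int\tr\big(2\Lambda R_w'-R_w\Lambda^2\big)\,dx.$$

Now $\mathcal Q(R)=\int(2\eta-\eta^2)\tr(RL^2)\,dx$, so we can choose $\eta$ with $\mathcal Q(R)\ge\mathcal J(\mu)-\epsilon/3$. As $\delta\to0$, the functions $R_w$ and $R_w'$ tend to $R$ and $R'$ uniformly on the support of $\eta$ and uniformly in $w$. Hence $\mathcal Q(R_w)\ge\mathcal J(\mu)-2\epsilon/3$ for small $\delta$. Only estimators with $\mathcal B\le\mathcal J(\mu)$ need to be considered, so $M_0=3c_\lambda(1+\sqrt{\mathcal J(\mu)})/\epsilon$ is suitable.
\end{proof}

\subsection{Saturation of the bound}
In this subsection all limits are taken as $n\to\infty$ and $\theta\to\theta^*$ jointly, with no constraint on their relative speed. A limit of $n\,\mathbb E_\theta(\hat\theta_n-\theta)^2$ in this sense is an upper bound on $\mathcal R$. We start from an estimator that collapses the system, and then add an off diagonal correction.

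Let $X_\alpha=2(|\dot\chi_\alpha\rangle\langle\chi_\alpha|+|\chi_\alpha\rangle\langle\dot\chi_\alpha|)$, evaluated at $\theta^*$, and let $\bar X_\alpha$ be the average of its copies over the $n$ probes. The mean $m_\alpha(\theta)=\langle\chi_\alpha(\theta),X_\alpha\chi_\alpha(\theta)\rangle$ satisfies $\dot m_\alpha(\theta^*)=F_\alpha$. We can thus choose a smooth $\tau_\alpha:\mathbb R\to\mathbb R$, with bounded second derivative, such that $\tau_\alpha(m_\alpha(\theta))=\theta$ near $\theta^*$. Put
$$T_n^0=\sum_\alpha\pi_\alpha\otimes\tau_\alpha(\bar X_\alpha),\qquad y_n=\sqrt n\,(T_n^0-\theta)\tilde V_n(\theta),\qquad v_n(s)=\tilde V_n(\theta+s/\sqrt n).$$
The observable $T_n^0$ is realised by a separable estimator: measure the pointer state $\alpha$, then measure $X_\alpha$ on each probe. Define also maps $y$ and $v(s)$ from $\mathbb C^d$ to $L^2(\mathbb R,\mathbb C^d)$ by the matrix functions
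$$y:\ x\mapsto-2iD'(x),\qquad v(s):\ x\mapsto e^{isx/2}D(x).$$

\begin{lemma}\label{lem:gram}
For all $s,s'\in\mathbb R$,
$$v_n(s)^*v_n(s')\to v(s)^*v(s'),\qquad v_n(s)^*y_n\to v(s)^*y,\qquad y_n^*y_n\to y^*y=\diag(1/F_\alpha).$$
In particular $\Rsep\le\sum_\alpha q(\alpha)/F_\alpha$.
\end{lemma}
\begin{proof}
All these matrices are diagonal, with $v(s)^*v(s')=K(s-s')$ and $v(s)^*y=\frac s2K(s)$. The first limit follows from Lemma \ref{lem:overlap}.

Fix $\alpha$, and write $\chi=\chi_\alpha(\theta)$ and $\zeta=(X_\alpha-m_\alpha(\theta))\chi$. Then $\zeta\perp\chi$ and $\zeta\to2\dot\chi_\alpha(\theta^*)$. In the state $\chi^{\otimes n}$, the fourth central moment of $\bar X_\alpha$ is $O(n^{-2})$. So Taylor's formula gives, in norm,
$$\sqrt n\,\big(\tau_\alpha(\bar X_\alpha)-\theta\big)\chi^{\otimes n}=\frac{1}{\dot m_\alpha(\theta)\sqrt n}\sum_{k=1}^n\chi^{\otimes(k-1)}\otimes\zeta\otimes\chi^{\otimes(n-k)}+O(n^{-1/2}).$$
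The summands are orthogonal, so the squared norm tends to $1/F_\alpha$. The inner product of $\chi_\alpha(\theta+s/\sqrt n)^{\otimes n}$ with the main term is
$$\frac{\sqrt n\,\langle\chi_\alpha(\theta+s/\sqrt n),\zeta\rangle}{\dot m_\alpha(\theta)}\,\langle\chi_\alpha(\theta+s/\sqrt n),\chi\rangle^{n-1}\longrightarrow\frac s2\,e^{-F_\alpha s^2/8}.$$
For the last claim, note that the rescaled risk of $T_n^0$ is $\tr(\rho\,y_n^*y_n)$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $\epsilon>0$ there are Hermitian operators $T_n$ on $\mathcal H_n$, independent of $\theta$, such that
$$\lim\ n\,\|(T_n-\theta)V_n(\theta)W\|_2^2\le\mathcal J(\mu)+\epsilon.$$
\end{lemma}
\begin{proof}
Take a cutoff $\eta$ and the matrices $A$ of Lemma \ref{lem:J}. Let $\kappa$ be the Schwartz function defined by
$$\hat\kappa=\frac{i\eta}{4\pi}\,D^{-1}AD^{-1}.$$
This matrix is Hermitian, so $\kappa(-s)=\kappa(s)^*$. Therefore
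$$\Delta_n=n\iint_{I\times I}\tilde V_n(u)\,\kappa\big(\sqrt n(u-u')\big)\,\tilde V_n(u')^*\,du\,du'$$
is Hermitian. We set $T_n=T_n^0+\Delta_n/\sqrt n$. With $I_n=\sqrt n(I-\theta)$, a change of variables gives
$$\sqrt n\,(T_n-\theta)\tilde V_n(\theta)=y_n+\int_{I_n}v_n(s)\gamma_n(s)\,ds,\qquad\gamma_n(s)=\int_{I_n}\kappa(s-s')\,v_n(s')^*v_n(0)\,ds'.$$
By Lemma \ref{lem:overlap}, the last integrand is dominated by $\|\kappa(s-s')\|e^{-cs'^2}$. Hence $\mathbf 1_{I_n}\gamma_n$ tends in $L^1$ to the convolution $\gamma=\kappa*K$. The $v_n(s)$ are isometries and $y_n$ is bounded. Expanding the square and using Lemma \ref{lem:gram}, we get
$$\lim\ n\,\|(T_n-\theta)V_n(\theta)W\|_2^2=\Big\|\Big(y+\int v(s)\gamma(s)\,ds\Big)W\Big\|_2^2.$$
The map $\int v(s)\gamma(s)\,ds$ is given by the matrix function $D\hat\kappa\hat K=i\eta AD$. By Lemma \ref{lem:J}, the limit is then
$$\int\|2\Phi'-\eta A\Phi\|_2^2\,dx=\mathcal J(\mu)+\int(1-\eta)^2\|A\Phi\|_2^2\,dx.$$
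By \eqref{eq:pythagoras}, $\|A\Phi\|_2^2$ is integrable, so the last term is below $\epsilon$ for a suitable $\eta$.
\end{proof}

The two bounds match, and give the first main result.

\begin{thm}[Joint risk]\label{thm:joint}
Under Assumption {\bf R},
$$\mathcal R=\sum_C\mathcal J(\rho_C),$$
where the sum runs over the classes of $\sim$. In particular $0<\mathcal R\le\sum_\alpha q(\alpha)/F_\alpha$. The last inequality is strict if and only if there are $\alpha\sim\beta$ with $\rho_{\alpha\beta}\ne0$ and $F_\alpha\ne F_\beta$. If $\rho$ is pure, then
$$\mathcal R=\sum_C\int\frac{p_C'(x)^2}{p_C(x)}\,dx,\qquad p_C=\sum_{\alpha\in C}q(\alpha)g_\alpha.$$
\end{thm}
\begin{proof}
By Lemma \ref{lem:dephasing}, $\tr(\rho B_n)=\sum_C\tr(\rho_CB_n)+o(1)$ uniformly over estimators. The lower bound follows from \eqref{eq:bayes} and from Lemma \ref{lem:lower} applied to each $\rho_C$.

For the upper bound, first measure the projectors $\Pi_C$ on the system. The outcome $C$ leaves the unnormalised state $V_n(\theta)\rho_CV_n(\theta)^*$. Then measure the observable of Lemma \ref{lem:upper} for $\mu=\rho_C$. The rescaled risk is the sum over $C$ of the quantities estimated in that lemma.

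The remaining statements follow from Lemma \ref{lem:J} and from the rank one case of the definition of $\mathcal J$.
\end{proof}

\noindent\textbf{Remark:} For pure $\rho$, the quantum Fisher information of the whole state at $\theta^*$ is
$$n\sum_\alpha q(\alpha)F_\alpha+4n^2\operatorname{Var}_q\big(b_\alpha(\theta^*)\big).$$
The quadratic term comes from pairs in different classes, and by Theorem \ref{thm:joint} their coherences have no effect on the risk. Moreover, Lemma \ref{lem:J} and the Cauchy--Schwarz inequality give $\mathcal R\ge1/\sum_\alpha q(\alpha)F_\alpha$, with equality only if all the $F_\alpha$ are equal.

\noindent\textbf{Remark:} A measurement of the probes alone sees only the diagonal of $\rho$. By Theorem \ref{thm:joint} applied to this diagonal, it cannot beat \eqref{eq:collapse}, even if it is joint over all the probes.

\section{Separable measurements}\label{sec:sep}
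Reading the probes separately need not collapse the system. If $\theta$ is known, two pointer states can always be kept in superposition, by reading in a basis where they give the same distribution. We now show that this can be incompatible with estimating $\theta$. Let $P_\alpha(\theta)$ be the projector on $\psi_\alpha(\theta)$.
\medskip

\textbf{Assumption E:} The probes are qubits ($l=2$). For all distinct $\alpha\sim\beta$ and almost every $\theta\in\Theta$, we have $P_\alpha(\theta)\ne P_\beta(\theta)$, and there are $t\in(0,1)$ and $a\in\mathbb R$ such that
$$t\dot P_\alpha(\theta)+(1-t)\dot P_\beta(\theta)=a\big(P_\alpha(\theta)-P_\beta(\theta)\big).$$

\noindent\textbf{Remark:} The equation says that some interior point of the chord $[P_\alpha,P_\beta]$ moves only along the chord. In other words, the chords have an envelope inside the Bloch ball.
\medskip

For a separable estimator \eqref{eq:product} and a density matrix $\sigma$ on $\mathbb C^l$, let
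$$Q_\sigma(\omega)=\frac{\tr a_\omega}{d}\prod_{k=1}^n\tr(m_{\omega,k}\,\sigma).$$
This is the law of the outcome in the state $d^{-1}\mathbf 1\otimes\sigma^{\otimes n}$. For $M>0$, put $\Omega_n(\theta)=\{\omega:|t_\omega-\theta|\le M/\sqrt n\}$ and
$$O_n^{\alpha\beta}(\theta)=\sum_{\omega\in\Omega_n(\theta)}\min\big(Q_{P_\alpha(\theta)}(\omega),\,Q_{P_\beta(\theta)}(\omega)\big).$$
This is the weight of the outcomes that locate $\theta$ and leave $\alpha$ and $\beta$ undistinguished.

\begin{proposition}[Estimation forces collapse]\label{prop:collapse}
Assume that {\bf E} holds, and let $\alpha\sim\beta$ be distinct. For every sequence of separable estimators, every $M>0$ and every admissible $w$,
$$\lim_{n\to\infty}\int w(\theta)^2\,O_n^{\alpha\beta}(\theta)\,d\theta=0.$$
\end{proposition}
\begin{proof}
Fix $\theta$, $t$ and $a$ as in Assumption {\bf E}. For small $u$, we have $t_u:=t-au\in(0,1)$, and
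$$\sigma(u)=t_uP_\alpha(\theta+u)+(1-t_u)P_\beta(\theta+u)$$
is a density matrix. Its derivative at $u=0$ vanishes, so $\sigma(u)=\sigma(0)+O(u^2)$. Also $\sigma(0)$ is positive definite, being a proper mixture of two distinct pure qubit states. Applying the weighted inequality of arithmetic and geometric means to each factor of $Q_{\sigma(u)}$, we find
\begin{equation}\label{eq:amgm}
Q_{\sigma(u)}\ \ge\ Q_{P_\alpha(\theta+u)}^{\,t_u}\,Q_{P_\beta(\theta+u)}^{\,1-t_u}\ \ge\ \min\big(Q_{P_\alpha(\theta+u)},Q_{P_\beta(\theta+u)}\big).
\end{equation}
This is the step that needs separability.

Fix an integer $J$, and let $u_j=3Mj/\sqrt n$ for $1\le j\le J$. The sets $\Omega_n(\theta+u_j)$ are disjoint, so their $Q_{\sigma(0)}$-probabilities sum to at most $1$. By \eqref{eq:amgm}, for large $n$,
$$\sum_{j=1}^JO_n^{\alpha\beta}(\theta+u_j)\le\sum_{j=1}^JQ_{\sigma(u_j)}\big(\Omega_n(\theta+u_j)\big)\le1+\sum_{j=1}^J\big\|\sigma(u_j)^{\otimes n}-\sigma(0)^{\otimes n}\big\|_1.$$
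Since $\sigma(u_j)-\sigma(0)=O(1/n)$, the last sum tends to $0$ by Lemma \ref{lem:tensor} of the Appendix.

This holds for almost every $\theta$, and the left hand side is at most $J$. Fatou's lemma gives
$$\limsup_{n\to\infty}\sum_{j=1}^J\int w(\theta)^2\,O_n^{\alpha\beta}(\theta+u_j)\,d\theta\le1.$$
Each integral differs from $\int w^2O_n^{\alpha\beta}$ by at most $\int|w(\theta-u_j)^2-w(\theta)^2|\,d\theta$, which tends to $0$. Hence $\limsup_n\int w^2O_n^{\alpha\beta}\le1/J$, and $J$ is arbitrary.
\end{proof}

\noindent\textbf{Remark:} Suppose that only the probes are read, and let $q_n(\alpha)$ be the population of $e_\alpha$ in the conditional state of the system, as in \cite{bgp}. Bayes' formula gives
$$\mathbb E_\theta\big[\min(q_n(\alpha),q_n(\beta))\,\mathbf 1_{\sqrt n|\hat\theta_n-\theta|\le M}\big]\le O_n^{\alpha\beta}(\theta).$$
So if $\sqrt n(\hat\theta_n-\theta)$ is tight under the prior $w^2$, then $\min(q_n(\alpha),q_n(\beta))\to0$ in probability, whatever the feedback rule.

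\begin{thm}[Separable risk]\label{thm:sep}
Under Assumptions {\bf R} and {\bf E}, for every initial state $\rho$,
$$\Rsep=\sum_\alpha\frac{q(\alpha)}{F_\alpha}.$$
\end{thm}
\begin{proof}
The upper bound is in Lemma \ref{lem:gram}. For the lower bound, take any sequence of separable estimators, an admissible $w$ and $M>0$. Let $\alpha\sim\beta$ be distinct. As $V_n(\theta)e_\alpha\perp V_n(\theta)e_\beta$, we may replace $G(\theta)$ by $G(\theta)-M^2\mathbf 1$ in $(B_n)_{\alpha\beta}$. Only the outcomes in $\Omega_n(\theta)$ then contribute, with coefficients bounded by $M^2$. By positivity of $E_\omega$,
$$|\langle V_n(\theta)e_\alpha,E_\omega V_n(\theta)e_\beta\rangle|\le d\sqrt{Q_{P_\alpha(\theta)}(\omega)\,Q_{P_\beta(\theta)}(\omega)}.$$
Using $xy\le\min(x,y)(x+y)$ and the Cauchy--Schwarz inequality, we get
$$|(B_n)_{\alpha\beta}|\le dM^2\Big(2\int w^2O_n^{\alpha\beta}\,d\theta\Big)^{1/2},$$
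which tends to $0$ by Proposition \ref{prop:collapse}. Lemma \ref{lem:dephasing} deals with the pairs $\alpha\not\sim\beta$. Therefore
$$\tr(\rho B_n)=\sum_\alpha q(\alpha)\tr(\pi_\alpha B_n)+o(1).$$
We conclude by \eqref{eq:bayes} and Lemma \ref{lem:lower} with $\mu=\pi_\alpha$, since $\mathcal J(\pi_\alpha)=1/F_\alpha$.
\end{proof}

\section{Applications to photon counting}\label{sec:appli}
Consider the ideal form of the experiment of \cite{guerlin}, as modelled in \cite{bgp}. The pointer states are photon numbers, which form a set $\mathcal P$ of $d\ge2$ positive integers. The parameter is the phase shift per photon, and
\begin{equation}\label{eq:photon}
U_\alpha(\theta)=e^{-i\alpha\theta\sigma_z/2},\qquad\psi=\psi_+:=\tfrac1{\sqrt2}(1,1).
\end{equation}
Here $b_\alpha=0$ and $F_\alpha=\alpha^2$. There is thus a single class, and $g_\alpha$ is the density of $\mathcal N(0,\alpha^2)$.

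\begin{proposition}\label{prop:photon}
In the model \eqref{eq:photon}, let $\rho$ be pure and let $p=\sum_\alpha q(\alpha)g_\alpha$. At every $\theta^*$,
$$\frac1{\sum_\alpha q(\alpha)\alpha^2}\ <\ \mathcal R=\int\frac{p'^2}{p}\ <\ \Rsep=\sum_\alpha\frac{q(\alpha)}{\alpha^2}.$$
If $\mathcal P=\{1,N\}$ with $N\ge2$ and $q(1)=N^{-3/2}$, then $\Rsep/\mathcal R\ge\sqrt N/6$.
\end{proposition}
\begin{proof}
The Bloch vector of $P_\alpha(\theta)$ lies on the equator, and we identify it with $z_\alpha=e^{i\alpha\theta}$. Outside the discrete set where $z_\alpha=z_\beta$,
$$\beta\dot z_\alpha+\alpha\dot z_\beta=i\alpha\beta\,(z_\alpha+z_\beta)=\alpha\beta\cot\Big(\frac{(\alpha-\beta)\theta}2\Big)(z_\alpha-z_\beta).$$
So {\bf E} holds with $t=\beta/(\alpha+\beta)$; the envelope is an epicycloid. The first claim follows from Theorems \ref{thm:joint} and \ref{thm:sep} and Lemma \ref{lem:J}.

For the second, let $\epsilon=N^{-3/2}\le1/2$, so that $\Rsep\ge\epsilon$. We have $p\ge(1-\epsilon)g_N$ and $g_1\le Ng_N$. Hence
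$$\int\frac{p'^2}{p}\le2\int\frac{g_N'^2}{g_N}+\frac{2\epsilon^2}{1-\epsilon}\int\frac{x^2g_1^2}{g_N}\le\frac2{N^2}+4\epsilon^2N=\frac6{N^2}.\qedhere$$
\end{proof}

The leftmost constant in Proposition \ref{prop:photon} is the quantum Cram\'er--Rao bound of the whole state. By \cite{zzj}, for each $n$ some local measurement with feedback has the corresponding Fisher information at $\theta^*$. On a fixed window around $\theta^*$, such measurements are nevertheless limited to the rightmost constant.
\medskip

\noindent{\bf Toy QND example:}\\
The simulations of \cite{bgp} use $\mathcal P=\{1,\dots,8\}$ and $q(\alpha)$ proportional to $3.46^\alpha/\alpha!$. For a pure state with these populations, the three constants of Proposition \ref{prop:photon} are approximately
$$0.066,\qquad0.10,\qquad0.21,$$
the middle one being obtained by numerical quadrature. Thus the collapse doubles the number of atoms needed for a given precision. This is a statement about the ideal model, since the estimator of Lemma \ref{lem:upper} acts coherently on the field and on all the atoms.
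\medskip

\noindent{\bf Larger probes:}\\
Assumption {\bf E} cannot be removed from Theorem \ref{thm:sep}. Let $\mathcal P=\{1,2\}$, and let each probe consist of two qubits in the state $\psi_+\otimes\psi_+$. With $u(\theta)=e^{-i\theta\sigma_z/2}$, take $U_1=u\otimes\mathbf 1$ and $U_2=u\otimes u$. The system starts in $\sqrt{q_1}\,e_1+\sqrt{q_2}\,e_2$. Then $F_1=1$ and $F_2=2$, so \eqref{eq:collapse} equals $1-q_2/2$.

\begin{proposition}
In this model $\Rsep\le1-(2/3)^{3/2}q_1q_2$. This is smaller than \eqref{eq:collapse} when $0.92\le q_1<1$.
\end{proposition}
\begin{proof}
The first qubits are not entangled with anything else. The construction of Lemma \ref{lem:gram} gives an estimator $\tilde\theta_n$ from separate readings of them. As $(n,\theta)\to(\infty,\theta^*)$, the error $\xi_n=\sqrt n(\tilde\theta_n-\theta)$ tends to $\mathcal N(0,1)$ in law, and its second moment tends to $1$.

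Measure $\sigma_z$ on each second qubit. The outcomes are independent fair signs, independent of $\xi_n$. If $S_n$ is their sum, the system is left in $\sqrt{q_1}\,e_1+\sqrt{q_2}\,e^{-i\theta S_n/2}e_2$. Measure on it the observable
$$ie^{i\tilde\theta_nS_n/2}|e_1\rangle\langle e_2|-ie^{-i\tilde\theta_nS_n/2}|e_2\rangle\langle e_1|.$$
With $Z_n=S_n/\sqrt n$, the outcome $\varepsilon\in\{-1,1\}$ has conditional mean $-2\sqrt{q_1q_2}\sin(\xi_nZ_n/2)$. Put $k(z)=\sqrt{q_1q_2}\,ze^{-z^2/8}$ and $\hat\theta_n=\tilde\theta_n+\varepsilon k(Z_n)/\sqrt n$. For independent standard Gaussian variables $\xi$ and $Z$, we have $2\sqrt{q_1q_2}\,\mathbb E[\xi\sin(\xi Z/2)\mid Z]=k(Z)$. Since $k$ is bounded and continuous,
$$n\,\mathbb E_\theta(\hat\theta_n-\theta)^2\longrightarrow1-2\,\mathbb E\,k(Z)^2+\mathbb E\,k(Z)^2=1-(2/3)^{3/2}q_1q_2.\qedhere$$
\end{proof}

Without Assumption {\bf E}, our results place $\Rsep$ between $\sum_C\mathcal J(\rho_C)$ and \eqref{eq:collapse}. We do not know its value in general when these two constants differ.

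\appendix
\section{Tensor powers of close states}

\begin{lemma}\label{lem:tensor}
Let $\sigma$ be a positive definite density matrix, and let $(\sigma_n)$ be density matrices with $\sigma_n-\sigma=o(n^{-1/2})$. Then $\|\sigma_n^{\otimes n}-\sigma^{\otimes n}\|_1\to0$.
\end{lemma}
\begin{proof}
For density matrices $\nu$ and $\tau$ with $\tau$ positive definite, H\"older's inequality gives
$$\|\nu-\tau\|_1^2\le\|\tau^{1/2}\|_2^2\,\|\tau^{-1/2}(\nu-\tau)\|_2^2=\tr\big((\nu-\tau)^2\tau^{-1}\big)=\tr(\nu^2\tau^{-1})-1.$$
The quantity $\tr(\nu^2\tau^{-1})$ is multiplicative under tensor products. Therefore
$$\|\sigma_n^{\otimes n}-\sigma^{\otimes n}\|_1^2\le\Big(1+\tr\big((\sigma_n-\sigma)^2\sigma^{-1}\big)\Big)^n-1=\big(1+o(1/n)\big)^n-1\longrightarrow0.\qedhere$$
\end{proof}

\end{document}
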